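# Convergence Rates of Forward Stepwise Regression for Kernel and Spline Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward stepwise regression builds an $N$-term model by repeatedly adding the atom that most reduces the least-squares error. From any given model, its next step is at least as good as that of orthogonal matching pursuit (OMP). We show that it nevertheless converges polynomially more slowly. We consider periodic Matérn dictionaries of smoothness $\nu$ in dimension $d$ and univariate spline dictionaries. On their $\ell_1$ balls, OMP attains the optimal rate $N^{-1/2-\alpha}$, where $\alpha=\nu/d$. For forward regression we prove a lower bound of $\Omega(N^{-1/2-\alpha/2})$ for every $\nu$ and $d$. We prove a matching upper bound when $\nu<1$, and when $d=1$ and $\nu$ is not an integer. In particular, univariate best-first regression trees have worst-case rate $\Theta(N^{-3/4})$ on functions of bounded variation, and greedy insertion of hinge functions has rate $\Theta(N^{-5/4})$. The same algorithm is known in kernel interpolation as $f/P$-greedy, and we show that its worst-case uniform error on the RKHS ball is $\Theta(N^{-1/2})$ for every smoothness. Finally, for $\nu<1$, forward regression recovers the optimal rate on all targets with nonnegative coefficients.

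## 1 Introduction

We study greedy least-squares approximation, in which a target in a Hilbert space is fitted by $N$ atoms chosen one at a time from a dictionary. Regression trees, adaptive splines, radial basis function networks and kernel quadrature rules are often built in this way. The number of atoms governs both the cost and the statistical complexity of the model. The standard measure of performance is therefore the decay in $N$ of the worst-case error over the $\ell_1$ ball of the dictionary, which is the closed convex hull of the atoms and their negatives [1, 2].

Orthogonal matching pursuit (OMP) selects the atom most correlated with the residual and then refits all coefficients. Its error on the $\ell_1$ ball is $O(N^{-1/2})$ for every bounded dictionary [1]. Siegel and Xu [3] and Li and Siegel [4] showed that OMP also exploits compactness. For a dictionary of smoothness $\nu$ with $d$ parameters, it attains the optimal rate $N^{-1/2-\alpha}$, where $\alpha=\nu/d$.

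Forward stepwise regression instead selects the atom that gives the smallest error *after* refitting. It appears as orthogonal least squares for neural networks [5], as kernel matching pursuit with pre-fitting [6], as $f/P$-greedy interpolation [7, 8] and as sequential Bayesian quadrature [9]. In one dimension it is also best-first tree growing [10] and the forward pass of MARS [11]. It costs more per step than OMP, and in return each step is optimal.

One-step optimality transfers the rate $N^{-1/2}$ from OMP to forward regression [2]. It does not transfer the faster rate. The proof of that rate needs the most correlated atom to enter the model, and forward regression may pass over this atom indefinitely. This leads to the following question: *Does forward regression inherit the optimal rate of OMP, and if it does not, what is its rate?*

We answer the question for Matérn and spline dictionaries in the noiseless setting. The difficulty is that the selected points can cluster arbitrarily, so estimates for quasi-uniform designs are unavailable. Our main tool is a locality lemma that needs no separation of the points. It says that a region in which the target has little coefficient mass can host only boundedly many steps of large gain. Applied on an adaptive partition, it gives the upper bound $O(N^{-1/2-\alpha/2})$.

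The same lemma gives the lower bound. We place a multiscale decoy in one part of the domain, where it supplies $N$ steps of comparable gain. Locality then leaves a ball of fixed size unvisited elsewhere. In that ball we hide an oscillating component that has large energy but small correlation with every single atom. Since this construction relies on cancellation, we also examine targets with nonnegative coefficients.

We make three contributions.

1). **An upper bound that depends on smoothness.** If $\nu<1$, or if $d=1$ and $\nu$ is not an integer, forward regression has error $O(N^{-1/2-\alpha/2})$ on the $\ell_1$ ball. This covers the exponential kernel in every dimension and univariate splines of every degree.

2). **Lower bounds and a polynomial separation from OMP.** For all $\nu$ and $d$, exact forward regression has worst-case error $\Omega(N^{-1/2-\alpha/2})$ on the $\ell_1$ ball. Its worst-case uniform error on the RKHS ball is $\Theta(N^{-1/2})$. We prove the corresponding results for the whole family of selection rules between OMP and forward regression.

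3). **Optimality without cancellation.** If $\nu<1$, the rate $N^{-1/2-\alpha}$ holds whenever the coefficients form a probability measure. No regularity of this measure is required.

### 1.1 Related Work

**Greedy rates for general dictionaries.** Barron, Cohen, Dahmen and DeVore [2] proved the rate $N^{-1/2}$ for forward regression, which they call the stepwise projection algorithm. The entropy bounds of [3, 4] concern OMP, and Klusowski and Siegel [12] determined the sharp rate of matching pursuit without refitting. Comparisons between forward regression and OMP in sparse recovery [13, 14] use conditions such as lower bounds on sparse eigenvalues, which fail for continuous dictionaries. It is classical that forward selection can overlook two nearly collinear predictors whose difference matters [15]. Our hidden component is a continuous version of that example.

| Targets and error | Range | Previous | This paper |
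|---|---|---|---|
| $\ell_1$ ball, upper bound | $\nu<1$, or $d=1$ and $\nu\notin\mathbb N$ | $O(N^{-1/2})$ [2] | $O(N^{-1/2-\alpha/2})$ |
| $\ell_1$ ball, lower bound | all $\nu,d$ | $\Omega(N^{-1/2-\alpha})$, for any method | $\Omega(N^{-1/2-\alpha/2})$ |
| RKHS ball, uniform error | all $\nu,d$ | $O(N^{-1/2})$ [7, 8] | $\Theta(N^{-1/2})$ |
| Probability measures | $\nu<1$ | optimal under doubling [16] | optimal for all measures |

*Table 1: Worst-case bounds for forward regression, with $\alpha=\nu/d$.*

**Greedy kernel interpolation and quadrature.** The closest work is that of Wenzel, Santin and Haasdonk [8], who introduced the $\beta$-greedy rules. For $\beta\ge1$ they bound the uniform error on the RKHS ball by $N^{-1/2-\alpha/\beta}$, up to a logarithmic factor. This bound deteriorates as the rule moves from OMP ($\beta=1$) to forward regression ($\beta=\infty$). We show that its exponent is sharp throughout this range. The recent preprint [16] obtains optimal rates for sequential Bayesian quadrature with Sobolev kernels on Euclidean domains and positive doubling measures. In the periodic setting, we show that such a result cannot extend to all signed measures, and that doubling is unnecessary when $\nu<1$.

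**Techniques.** We use the Newton basis of Müller and Schaback [17] and a subsequence bound on innovations from [18, 19]. Local energy estimates for kernel interpolants on quasi-uniform designs appear in [20]. Our locality lemma combines standard commutator and Caccioppoli estimates with Bessel's inequality for the Newton basis.

## 2 Background

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, identified with $[0,1)^d$. We write $|x-y|$ for the periodic distance and $B(x,\ell)$ for a closed ball. Fix $\nu>0$, and set $s=\nu+d/2$ and $\alpha=\nu/d$. The positive constants $C$ and $c$ may change between occurrences. They never depend on $N$, the target, the candidate set or the selected points.

### 2.1 Dictionaries and Target Classes

For $\kappa\in\{0,1\}$, let $L=(\kappa^2-\Delta)^s$ and

$$\langle u,u'\rangle=\sum_{\omega\in2\pi\mathbb Z^d}(\kappa^2+|\omega|^2)^s\,\widehat u(\omega)\overline{\widehat{u'}(\omega)}.\tag{1}$$

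We consider two reproducing kernel Hilbert spaces (RKHSs) $\mathcal H$ with this inner product and norm $\|\cdot\|$. The atoms are the kernel sections $k_x$, $x\in\mathbb T$.

*Matérn model.* Here $\kappa=1$ and $\mathcal H=H^s(\mathbb T)$. The kernel is the periodized Matérn kernel of smoothness $\nu$. Applying $L^{1/2}$ turns this into $L^2$ regression on the translates of a periodized radial basis function.

*Spline model.* Here $d=1$, $s\in\mathbb N$, $\kappa=0$, and $\mathcal H=\{u\in H^s(\mathbb T):u(0)=\dots=u^{(s-1)}(0)=0\}$. Let $\Pi$ be the $L^2(0,1)$ projection onto polynomials of degree less than $s$. Associate with $g\in L^2(0,1)$ the element $f\in\mathcal H$ with $f^{(s)}=(-1)^s(g-\Pi g)$. Integration by parts shows that this isometry modulo polynomials sends $(\cdot-x)_+^{s-1}/(s-1)!$ to $k_x$. The model is thus $L^2$ regression on truncated powers, with the polynomial terms included from the start.

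In both models, $\|\cdot\|$ is equivalent to the $H^s$ norm on $\mathcal H$. The space is closed under multiplication by smooth functions, and it contains every $H^s$ function whose support avoids $0$. The target classes are

$$\mathcal V=\Big\{\int k_x\,d\mu(x):\|\mu\|_{\mathrm{TV}}\le1\Big\},\qquad \mathcal B=\{f\in\mathcal H:\|f\|\le1\}.$$

The class $\mathcal V$ is the $\ell_1$ ball. Its elements satisfy $\langle f,u\rangle=\int u\,d\mu$ and $\|f\|\le C$. In the spline model it corresponds to the functions $g$ for which $g^{(s-1)}$ has total variation at most one.

### 2.2 Residual Geometry

Given centers $x_1,\dots,x_n$, let $\mathcal R_n=\{u\in\mathcal H:u(x_1)=\dots=u(x_n)=0\}$, with $\mathcal R_0=\mathcal H$. The least-squares residual $r_n$ is the orthogonal projection of $f$ onto $\mathcal R_n$. The power function is

$$P_n(x)=\operatorname{dist}\big(k_x,\operatorname{span}\{k_{x_1},\dots,k_{x_n}\}\big)=\sup\{|u(x)|:u\in\mathcal R_n,\ \|u\|\le1\}\le C.$$

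We call $P_{n-1}(x_n)$ the innovation of step $n$. When it is positive, let $v_n$ be the normalized projection of $k_{x_n}$ onto $\mathcal R_{n-1}$. The functions $v_n$ are orthonormal and form the Newton basis. The gain of step $n$ is $z_n=\langle f,v_n\rangle=r_{n-1}(x_n)/P_{n-1}(x_n)$. Orthogonality and Bessel's inequality give

$$\begin{gathered}\langle r_n,u\rangle=\langle f,u\rangle\quad(u\in\mathcal R_n),\qquad \langle u,v_n\rangle=\frac{u(x_n)}{P_{n-1}(x_n)}\quad(u\in\mathcal R_{n-1}),\\ \|r_n\|^2=\|r_{n-1}\|^2-z_n^2,\qquad \sum_{j>n}v_j(y)^2\le P_n(y)^2.\end{gathered}\tag{2}$$

In particular, every $f\in\mathcal V$ satisfies

$$\|r_n\|^2=\int r_n\,d\mu\le\|r_n\|_\infty.\tag{3}$$

### 2.3 Forward Regression and Related Rules

Fix a closed candidate set $\Omega\subseteq\mathbb T$, an exponent $\theta\in[0,1]$ and a tolerance $\gamma\in(0,1]$. Define the score $S_n(x)=|r_{n-1}(x)|/P_{n-1}(x)^\theta$, with $S_n(x)=0$ where $P_{n-1}(x)=0$.

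**Algorithm 1.** Start from $r_0=f$. For $n=1,\dots,N$, select $x_n\in\Omega$ with

$$\sigma_n:=S_n(x_n)\ge\gamma\sup_{x\in\Omega}S_n(x),\tag{4}$$

and refit $f$ on $k_{x_1},\dots,k_{x_n}$. If all scores vanish, stop, keep the current residual and set the remaining $\sigma_n$ to zero.

By (2), the choice $\theta=1$ is forward regression. The choice $\theta=0$ is OMP, and in general this is the $\beta$-greedy rule of [8] with $\theta=1-1/\beta$. Note that $\sigma_n=|z_n|P_{n-1}(x_n)^{1-\theta}$.

We call an implementation *exact* if the supremum in (4) is always attained and $x_n$ is chosen from the set of maximizers by a fixed rule depending only on that set. Exact implementations exist for every finite $\Omega$. They also exist for $\Omega=\mathbb T$ if $\theta<1$ or $\nu<1$ (Appendix A.2).

Let $\varepsilon=\sup_{y\in\mathbb T}\min_{x\in\Omega}\|k_x-k_y\|$. Comparing $y$ with a nearest candidate gives

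$$|r_{n-1}(y)|\le\gamma^{-1}\sigma_n\big(P_{n-1}(y)+\varepsilon\big)^\theta+\varepsilon\|f\|,\qquad y\in\mathbb T,\tag{5}$$

with the convention $0^0=1$.

### 2.4 Assumptions

**Assumption 1.** The candidate set satisfies $\varepsilon\le N^{-2-2\alpha}$.

This holds for $\Omega=\mathbb T$ and for all sufficiently fine grids.

**Assumption 2.** Either $\nu<1$, or $d=1$ and $\nu\notin\mathbb N$.

Every spline model satisfies Assumption 2. The lower bounds do not use it.

For $\bar x\in\mathbb T$ and $0<\ell\le1/10$, define the weight $w_{\bar x,\ell}(y)=(\ell+|y-\bar x|)^\nu$. Put $M=\lceil2s\rceil+d+1$.

**Proposition 1 (Power function and test functions).**

(i) Let $D\subseteq\mathbb T$ be a fixed cube. If every point of $D$ is within distance $h$ of $\{x_1,\dots,x_n\}$, then $P_n(y)\le C(h+\operatorname{dist}(y,D))^\nu$ for all $y\in\mathbb T$.

(ii) Under Assumption 2, if $B(\bar x,\ell)$ contains $\lfloor\nu\rfloor+1$ distinct points among $x_1,\dots,x_n$, then $P_n\le Cw_{\bar x,\ell}$.

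(iii) Fix $\varphi_0\in C^M(\mathbb R^d)$ supported in the open unit ball, and suppose that $\varphi=\ell^\nu\varphi_0((\cdot-\bar x)/\ell)$ belongs to $\mathcal H$. Then $\|\varphi\|\le C$, and $|\langle u,\varphi\rangle|\le CE$ for every $u\in\mathcal H$ with $|u|\le Ew_{\bar x,\ell}$.

The proof is in Appendix A. Suppose that the function in (iii) lies in $\mathcal R_{n-1}$, that $P_{n-1}\le Cw_{\bar x,\ell}$ and that $\varepsilon\le\ell^\nu$. Then (2), (5) and $w_{\bar x,\ell}\ge\ell^\nu$ give

$$|\langle f,\varphi\rangle|\le C\big(\sigma_n\ell^{-(1-\theta)\nu}+\varepsilon\|f\|\ell^{-\nu}\big).\tag{6}$$

## 3 Upper Bounds for Forward Regression

If the algorithm stops early, then $\|r_N\|_\infty\le\varepsilon\|f\|$, and every upper bound in this paper follows from (3) and Assumption 1. In the upper bound proofs we therefore assume that all $N$ steps are made.

### 3.1 Two Key Lemmas

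The first lemma limits the number of large innovations. The second limits the number of large gains in one region.

**Lemma 1 (Innovations along a subsequence).** For any centers and any nonempty finite set $I$ of steps, $\min_{n\in I}P_{n-1}(x_n)\le C|I|^{-\alpha}$.

This is Lemma 1 of Wang, Zheng, Wang and Ng [18], which builds on Vazquez and Petit [19]. It holds for every continuous kernel on $[0,1]^d$ whose sections, for each $m$, lie within distance $Cm^{-\alpha}$ of a subspace of dimension at most $m$. Proposition 1(i), applied to a regular grid, verifies this hypothesis.

**Lemma 2 (Locality).** Let $\Lambda\ge1$, $\Theta>0$, $\bar x\in\mathbb T$ and $0<\ell\le1/10$, and write $w=w_{\bar x,\ell}$. Suppose that $f\in\mathcal H$ satisfies

$$|\langle f,u\rangle|\le\Theta\big(\|u\|+\ell^{-\nu}\|u\|_\infty\big)\quad\text{for all }u\in\mathcal H\text{ supported in }B(\bar x,4\ell).\tag{7}$$

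For any sequence of centers with positive innovations, the number of steps $n$ such that

$$x_n\in B(\bar x,\ell),\qquad |z_n|\ge\Theta,\qquad P_{n-1}\le\Lambda w,\qquad |r_{n-1}|\le\Lambda|z_n|\,w\tag{8}$$

is bounded by a constant depending only on $\Lambda$, $s$ and $d$.

*Proof sketch.* Let $\chi$ be a cutoff equal to one on $B(\bar x,\ell)$. Multiplication by $\chi$ preserves every space $\mathcal R_n$, so (2) gives

$$z_n=\langle f,\chi v_n\rangle+\big[\langle\chi r_{n-1},v_n\rangle-\langle r_{n-1},\chi v_n\rangle\big].\tag{9}$$

The squares of the first terms sum to $O(\Theta^2)$. The bracket is a commutator of lower order. It is bounded by $|z_n|$ times a power of a weighted $L^2$ norm of $v_n$, and these norms are square summable by (2). Hence (9) can hold for only boundedly many steps satisfying (8). Appendix B gives the full proof.

### 3.2 A Baseline for All Smoothness Parameters

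The next proposition collects bounds that are essentially known [2, 4, 8]. We include the short proof to have them in our setting without logarithmic factors.

**Proposition 2 (Baseline).** Under Assumption 1,

$$\min_{n\le N}\|r_n\|_\infty\le CN^{-1/2-(1-\theta)\alpha}\quad(f\in\mathcal B),\qquad \|r_N\|\le CN^{-1/2-(1-\theta)\alpha}\quad(f\in\mathcal V).$$

*Proof.* Apply Lemma 1 to the $\lceil N/2\rceil$ steps with the largest innovations. It shows that the set $I$ of steps with $P_{n-1}(x_n)\le CN^{-\alpha}$ has at least $N/2$ elements. By (5),

$$\|r_{n-1}\|_\infty\le C_0|z_n|N^{-(1-\theta)\alpha}+C_0\varepsilon,\qquad n\in I.$$

If $f\in\mathcal B$, then $\sum_nz_n^2\le1$, so some $n\in I$ has $z_n^2\le2/N$. This proves the first bound.

Let $f\in\mathcal V$ and $E_n=\|r_n\|^2$. We may assume $E_N>2C_0\varepsilon$. Then (3) gives $z_n^2\ge cN^{2(1-\theta)\alpha}E_{n-1}^2$ for $n\in I$. Summing $1/E_n-1/E_{n-1}\ge z_n^2/E_{n-1}^2$ proves the second bound. ∎

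For $\theta=0$, the second bound is the optimal rate of OMP. For $\theta=1$, it shows no benefit from smoothness.

### 3.3 The Sharp Upper Bound

**Theorem 1 (Upper bound on the $\ell_1$ ball).** Under Assumptions 1 and 2, every run of Algorithm 1 on a target $f\in\mathcal V$ satisfies

$$\min_{n\le N}\sigma_n\le CN^{-1-(2-\theta)\alpha}\qquad\text{and}\qquad \|r_N\|\le CN^{-1/2-\alpha+\theta\alpha/2}.\tag{10}$$

*Proof.* We first show that, for $N^{-1-\alpha}\le t\le1$,

$$\#\{n\le N:|z_n|\ge t\}\le Ct^{-1/(1+\alpha)}.\tag{11}$$

For a dyadic cube $Q$, let $\bar x_Q$ be its center and $\ell_Q$ its diameter. Call $Q$ heavy if $\ell_Q^\nu\,|\mu|(B(\bar x_Q,4\ell_Q))>t$. Start from the first generation with $\ell_Q\le1/10$, and subdivide heavy cubes until none remains.

The enlarged balls of one generation have bounded overlap. Generation $j$ therefore has at most $\min\{2^{jd},C2^{-j\nu}/t\}$ heavy cubes. Summing over $j$, the final partition has at most $Ct^{-d/(d+\nu)}=Ct^{-1/(1+\alpha)}$ cubes. Each of them satisfies $\ell_Q^\nu\ge ct$, because it belongs to the first generation or has a heavy parent.

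Fix a cube $Q$ of the final partition, and put $w=w_{\bar x_Q,\ell_Q}$. Since $Q$ is not heavy, (7) holds with $\Theta=t$. Discard the first $\lfloor\nu\rfloor+1$ steps whose centers lie in $Q$. Consider any later step with $x_n\in Q$ and $|z_n|\ge t$. Proposition 1(ii) gives $P_{n-1}\le Cw$, and hence $P_{n-1}(x_n)\le C\ell_Q^\nu\le Cw(y)$ for all $y$. Also $\varepsilon\le t^2\le Ct\,w(y)$. Thus (5) yields

$$|r_{n-1}(y)|\le\gamma^{-1}|z_n|P_{n-1}(x_n)^{1-\theta}\big(P_{n-1}(y)+\varepsilon\big)^\theta+C\varepsilon\le C|z_n|\,w(y).$$

All conditions in (8) hold, so Lemma 2 bounds the number of these steps by a constant. Summing over the partition proves (11).

Now take $t=C_1N^{-1-\alpha}$, with $C_1\ge1$ so large that the right side of (11) is at most $N/2$. We may assume $t\le1$, since the other values of $N$ are absorbed into the constants. At least $N/2$ steps have $|z_n|<t$, and by Lemma 1 one of them has innovation at most $CN^{-\alpha}$. This step proves the first bound in (10). At the same step, (3) and (5) give $\|r_N\|^2\le\|r_{n-1}\|^2\le C(\sigma_n+\varepsilon)$, which proves the second. ∎

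**Remark 1 (Role of Assumption 2).** The assumption enters only through Proposition 1(ii), by which a bounded number of centers makes the power function small nearby. For $d\ge2$ and $\nu>1$ this can fail, because the centers may lie on a hyperplane.

## 4 Lower Bounds for Forward Regression

The last step of the preceding proof bounds the power function by a constant. This would be wasteful if the centers were space filling. We now construct targets for which the algorithm leaves a ball of fixed size empty, and for which that ball holds as much error as (3) allows.

### 4.1 Decoy and Hard Targets

*Wavelets.* Let $\psi$ be the $d$-fold tensor product of a compactly supported orthonormal Daubechies wavelet of class $C^M$. Choose $K\ge1$ so that its support lies in the open ball of radius $K$ about the origin. The functions $\psi_{j,q}(y)=2^{jd/2}\psi(2^jy-q)$ are orthonormal in $L^2(\mathbb R^d)$. We also use the standard inequality [21]

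$$\sum_{j\ge0}\sum_{q\in\mathbb Z^d}2^{2js}\Big|\int u\,\psi_{j,q}\Big|^2\le C\|u\|_{H^s(\mathbb R^d)}^2.\tag{12}$$

*Decoy.* Let $D=[1/8,3/8]^d$, $\Gamma_j=\{q\in\mathbb Z^d:2^{-j}q\in D\}$, $\ell_j=K2^{-j}$ and $B_{j,q}=B(2^{-j}q,\ell_j)$. Fix $j_0\ge3$ with $\ell_{j_0}\le1/20$. The balls of one level have bounded overlap, and $|\Gamma_j|\asymp2^{jd}$. We can therefore choose $J\ge j_0$ with $2^{Jd}\asymp N$ such that any $N$ points miss some ball $B_{J,q}$ with $q\in\Gamma_J$. Define

$$d\mu_0=\sum_{j=j_0}^J\sum_{q\in\Gamma_j}2^{js}\psi_{j,q}(y)\,dy,\qquad f_0=\int k_x\,d\mu_0(x).$$

This measure is supported in $(0,1/2)^d$. Summing the $L^1$ norms of its terms gives the first bound below. The second follows from Cauchy–Schwarz and (12), applied to a smooth cutoff of $u\in\mathcal H$.

$$\|\mu_0\|_{\mathrm{TV}}\le C2^{J(d+\nu)}\le CN^{1+\alpha},\qquad \|f_0\|\le C\sqrt N.\tag{13}$$

*Hard targets.* Let $\bar x_*=(3/4,\dots,3/4)$ and $B_*=B(\bar x_*,1/20)$. The ball $B(\bar x_*,1/5)$ is disjoint from the support of $\mu_0$. Our targets are perturbations of $f_0$ by smooth functions supported in $B_*$. Multiplying the target by a positive constant does not change an exact run, so we normalize only at the end.

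### 4.2 Two Further Key Lemmas

Fix an exact implementation satisfying Assumption 1, and let $N$ be sufficiently large.

**Lemma 3 (The decoy absorbs the steps).** There are a constant $c_1>0$ and an integer $m_0$ with the following property. Put $\Theta_N=c_1N^{-(1-\theta)\alpha}$. For every $g\in\mathcal H$ with $\|g\|\le\Theta_N$, the run on $f_0+g$ makes all $N$ steps, and at most $m_0$ of its centers lie in $B_*$.

*Proof sketch.* At any step, take a coarsest wavelet of the decoy whose ball contains no center. Testing against it in (6) shows that $|z_n|\ge\Theta_N$. Lemma 2 then applies to $B_*$. At this fixed scale the condition on the power function is automatic. See Appendix C.1.

Fix disjoint open balls $U_0,\dots,U_{m_0}\subset B_*$ and smooth functions $0\le\eta_i\le1$ with $\{\eta_i>0\}=U_i$. Set

$$a=\frac{\Theta_N}{2\sum_i\|\eta_i\|}\asymp N^{-(1-\theta)\alpha}.$$

An unvisited ball is not sufficient for our purpose, since its scores might be almost maximal. The next lemma provides a margin.

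**Lemma 4 (A ball that stays unvisited).** There are a target $f=f_0+\sum_ja_j\eta_j$ with $|a_j|\le2a$ and an index $i$ with the following property. For every $A\in\mathcal H$ with $|A|\le(a/2)\eta_i$, none of the $N$ centers selected for $f+A$ lies in $U_i$.

*Proof sketch.* We construct $f$ along the run. Whenever an unvisited ball is nearly competitive, we add a small bump that makes it win the current step without changing any earlier step. By Lemma 3 this happens at most $m_0$ times, so some ball is never nearly competitive. See Appendix C.2.

### 4.3 Lower Bounds for All Smoothness Parameters

**Theorem 2 (Lower bounds).** Fix either model, with any admissible $\nu$ and $d$, and fix $\theta\in[0,1]$. There are $c>0$ and $N_0$ such that, for every $N\ge N_0$ and every exact implementation satisfying Assumption 1,

$$\sup_{f\in\mathcal V}\|r_N\|\ge cN^{-1/2-\alpha+\theta\alpha/2},\qquad \sup_{f\in\mathcal B}\ \min_{n\le N}\|r_n\|_{L^1}\ge cN^{-1/2-(1-\theta)\alpha}.\tag{14}$$

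*Proof.* Take $f$ and $i$ from Lemma 4, and let $A$ be smooth with $|A|\le(a/2)\eta_i$. For each of the targets $f\pm A$, the function $A$ vanishes at all selected centers. By (2), the residuals satisfy $\langle r_n,A\rangle=\langle f,A\rangle\pm\|A\|^2$. For one choice of sign we therefore have

$$|\langle r_n,A\rangle|\ge\|A\|^2\qquad\text{for all }n\le N.\tag{15}$$

For the first bound, take $A(y)=(a/2)\eta_i(y)\cos(\xi y_1)$, where $\xi\in2\pi\mathbb N$ satisfies $a\xi^{2s}\asymp N^{1+\alpha}$. The coefficient measure of $A$ has density $LA$, and $\|LA\|_{L^1}\le\|LA\|_{L^2}\le Ca\xi^{2s}$. The bumps $a_j\eta_j$ contribute bounded total variation. By (13), the targets $f\pm A$ thus belong to $CN^{1+\alpha}\mathcal V$.

Moreover, $\widehat A(\xi e_1)=\frac a4\big(\widehat\eta_i(0)+\widehat\eta_i(2\xi e_1)\big)$ has modulus at least $ca$ for large $N$. Hence (15) and (1) give

$$\|r_N\|^2\ge\|A\|^2\ge ca^2\xi^{2s}\ge caN^{1+\alpha}.$$

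Dividing the target by $CN^{1+\alpha}$ leaves a squared error of at least $cN^{-1-(2-\theta)\alpha}$.

For the second bound, take $A=(a/2)\eta_i$. Then $\|f\pm A\|\le C\sqrt N$. By (15), $\|r_n\|_{L^1}\ge\|A\|^2/\|LA\|_\infty\ge ca$ for every $n\le N$. Dividing the target by $C\sqrt N$ completes the proof. ∎

As usual for worst-case bounds, the hard target depends on $N$. Combining Theorem 2 with Proposition 2 and Theorem 1 gives the following rates.

**Corollary 1 (Sharp rates).** For exact implementations satisfying Assumption 1,

$$\sup_{f\in\mathcal B}\ \min_{n\le N}\|r_n\|_\infty=\Theta\big(N^{-1/2-(1-\theta)\alpha}\big).$$

If Assumption 2 also holds, then

$$\sup_{f\in\mathcal V}\|r_N\|=\Theta\big(N^{-1/2-\alpha+\theta\alpha/2}\big).$$

For $\theta=1$ and $\nu>d/2$, the first rate is slower than the rate $N^{-\alpha}$ of interpolation on a fixed regular grid.

**Corollary 2 (Trees and hinges).** Consider noiseless least-squares fitting in $L^2(0,1)$.

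(i) Grow a tree by always making the split, over all leaves and thresholds, that most reduces the error. After $N$ splits, the worst-case error over functions of total variation at most one is $\Theta(N^{-3/4})$.

(ii) Start from an affine fit and always add the best hinge $(\cdot-x)_+$ from a sufficiently fine grid of knots, refitting all coefficients. After $N$ steps, the worst-case error over functions whose derivative has total variation at most one is $\Theta(N^{-5/4})$.

*Proof.* These are the spline models with $s=1$ and $s=2$, so $\alpha=1/2$ and $\alpha=3/2$. Apply Corollary 1 with $\theta=1$. ∎

On the same two classes, OMP has the rates $N^{-1}$ and $N^{-2}$.

**Remark 2 (Cost of normalization).** By (14), every $\theta>0$ loses a power of $N$. The loss disappears if the score is replaced by $|r_{n-1}|/\max\{P_{n-1},\lambda\}$ with a fixed $\lambda>0$. A maximizer of this score satisfies (4) for $\theta=0$ with a fixed $\gamma>0$, so Proposition 2 applies.

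### 4.4 General Dictionaries

Theorem 1 uses the local structure of the dictionary, whereas the bounds for OMP use only its metric entropy. The next example shows that small entropy alone gives forward regression no improvement over $N^{-1/2}$.

**Proposition 3.** There is a compact dictionary that, for every $n\ge1$, lies within distance $2^{-n}$ of a subspace of dimension at most $5n$, and on whose $\ell_1$ ball exact forward regression has worst-case error at least $1/(24\sqrt N)$ for every $N$.

*Proof.* Let $e$, $p$ and $b_{j,i}$, for $j\ge1$ and $1\le i\le4^j$, be orthonormal. Put $u_j=2^{-j}\sum_ib_{j,i}$ and $\delta_j=2^{-j-1}$. The atoms are

$$e,\qquad p,\qquad e+\delta_ju_j,\qquad p-2^{-4^j}b_{j,i}.$$

The required subspace is spanned by $e,p,u_1,\dots,u_n$ and the $b_{j,i}$ with $4^j\le n$.

Given $N$, choose $j$ with $2N\le4^j<8N$, and consider $f=p+\delta_ju_j$. Then $f/3$ lies in the $\ell_1$ ball. The first step selects $p$, which has gain one while every other atom has a smaller gain.

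At each later step, an unused atom $p-2^{-4^j}b_{j,i}$ has gain $2\delta_j^2$ in absolute value. The atom $e+\delta_ju_j$ has gain at most $\delta_j^2$, and all remaining atoms have gain zero. Each of these steps therefore removes one coordinate $b_{j,i}$. It follows that $\|r_N\|^2\ge\delta_j^2/2\ge1/(64N)$. ∎

## 5 Optimal Convergence Rates for Positive Measures

The hidden component in Theorem 2 has coefficients of both signs. When $\mu$ is a probability measure, $\|r_N\|$ is the worst-case error of the optimally weighted quadrature rule with nodes $x_1,\dots,x_N$, and forward regression is sequential Bayesian quadrature. Any mass in an empty ball is then detected by a nonnegative test function.

**Theorem 3 (Positive measures).** Let $\nu<1$ and let Assumption 1 hold. For every probability measure $\mu$ on $\mathbb T$, every run of Algorithm 1 on $f=\int k_x\,d\mu(x)$ satisfies $\|r_N\|\le CN^{-1/2-\alpha}$.

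*Proof.* Put $h=N^{-1/d}$. By Theorem 1, some $n\le N$ has $\sigma_n\le Ch^{d+(2-\theta)\nu}$. Let $Z=\{x_1,\dots,x_{n-1}\}$, with the point $0$ added in the spline model. Define $\rho(y)=\min\{\operatorname{dist}(y,Z),1/10\}$.

The embedding $H^s\subset C^\nu$ gives $P_{n-1}\le C\rho^\nu$. Since $\rho$ is $1$-Lipschitz, it follows that $P_{n-1}\le Cw_{y,\rho(y)}$ whenever $\rho(y)>0$.

Fix a smooth $\varphi_0\ge0$ that is supported in the open unit ball and equals one on the ball of radius $1/2$. If $\rho(y)\ge h$, apply (6) with $\bar x=y$ and $\ell=\rho(y)$. Positivity of $\mu$ and $\varepsilon\le h^{2d+2\nu}$ give

$$\mu\big(B(y,\rho(y)/2)\big)\le C\big(\sigma_n\rho(y)^{-(2-\theta)\nu}+\varepsilon\rho(y)^{-2\nu}\big)\le Ch^d\big(h/\rho(y)\big)^{(2-\theta)\nu}.$$

For $j\ge0$, the set $\{2^jh<\rho\le2^{j+1}h\}$ is covered by at most $C(2^jh)^{-d}$ such balls centered in the set. Its measure is therefore at most $C2^{-jd-j(2-\theta)\nu}$. Consequently,

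$$\int(P_{n-1}+\varepsilon)^\theta\,d\mu\le Ch^{\theta\nu}\Big(1+\sum_{j\ge0}2^{-jd-2j(1-\theta)\nu}\Big)\le Ch^{\theta\nu}.$$

Integrating (5) and using (3), we obtain $\|r_N\|^2\le C\sigma_nh^{\theta\nu}+C\varepsilon\le Ch^{d+2\nu}$. ∎

The rate $N^{-1/2-\alpha}=N^{-s/d}$ cannot be improved by any choice of nodes and weights, even for Lebesgue measure [22]. For $s=1$ in the spline model, Theorem 3 also shows that best-first trees attain the optimal rate $N^{-1}$ on bounded monotone functions.

## 6 Conclusions

Forward regression makes the best possible single step, but it does not share the optimal rate of OMP. On Matérn and spline dictionaries it obtains at most half of the improvement in the exponent that smoothness permits, and under Assumption 2 it obtains exactly half. Its worst-case uniform error on the RKHS ball does not improve with smoothness at all. For $\nu<1$, positivity of the coefficients restores the optimal rate.

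The separation from OMP and the sharp uniform rate hold for all $\nu$ and $d$. We have not proved the matching upper bound on the $\ell_1$ ball outside Assumption 2. There the worst-case error is known only to lie between orders $N^{-1/2-\alpha/2}$ and $N^{-1/2}$. Extensions to noisy observations and to multivariate ridge dictionaries also remain open.

## Appendix A Proofs for Section 2

### A.1 Rescaling and Two Estimates for the Inner Product

Fix $\bar x$ and $\ell\le1/10$. Map $u$ to $\widetilde u(y)=\ell^{-\nu}u(\bar x+\ell y)$, a function on the torus of side $R=1/\ell$. On this torus, let $\widehat u(\omega)=R^{-d}\int u(y)e^{-i\omega\cdot y}dy$ for $\omega\in(2\pi/R)\mathbb Z^d$. Put $\lambda_\omega=(1+|\omega|^2)^{1/2}$ and $m(\omega)=(\kappa^2\ell^2+|\omega|^2)^s$, and define

$$\|u\|_{H^\tau}^2=R^d\sum_\omega\lambda_\omega^{2\tau}|\widehat u(\omega)|^2,\qquad \mathfrak a(u,u')=R^d\sum_\omega m(\omega)\widehat u(\omega)\overline{\widehat{u'}(\omega)}.$$

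Since $2s=2\nu+d$, we have $\langle u,u'\rangle=\mathfrak a(\widetilde u,\widetilde{u'})$. A bound $|u|\le Ew_{\bar x,\ell}$ becomes $|\widetilde u(y)|\le E(1+|y|)^\nu$. All constants below are independent of $\ell$. Comparison of the symbols and Cauchy–Schwarz give

$$\mathfrak a(u,u)\le\|u\|_{H^s}^2\le C\big(\mathfrak a(u,u)+\|u\|_{L^2}^2\big),\qquad \|u\|_\infty\le C\|u\|_{H^s}.\tag{A.1}$$

*Multipliers and commutators.* Let $\chi\in C^M$ be real and supported in $B(0,3)$. Integration by parts gives $|\widehat\chi(\omega)|\le CR^{-d}\lambda_\omega^{-M}\|\chi\|_{C^M}$, and hence

$$\sum_\omega\lambda_\omega^{2s}|\widehat\chi(\omega)|\le C\|\chi\|_{C^M}.\tag{A.2}$$

Because $s>1/2$, we have $|\nabla m(\omega)|\le2s\lambda_\omega^{2s-1}$. Together with $\lambda_\omega\le\sqrt2\,\lambda_{\omega'}\lambda_{\omega-\omega'}$, this yields

$$|m(\omega)-m(\omega')|\le C\lambda_{\omega-\omega'}^{s+1/2}\lambda_\omega^{s-1/2}\lambda_{\omega'}^{s-1/2}.$$

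The Fourier expansion of $\mathfrak a(\chi u,u')-\mathfrak a(u,\chi u')$ has kernel $(m(\omega)-m(\omega'))\widehat\chi(\omega-\omega')$. Young's convolution inequality and (A.2) therefore give

$$\begin{gathered}\|\chi u\|_{H^s}\le C\|\chi\|_{C^M}\|u\|_{H^s},\\ |\mathfrak a(\chi u,u')-\mathfrak a(u,\chi u')|\le C\|\chi\|_{C^M}\|u\|_{H^{s-1/2}}\|u'\|_{H^{s-1/2}}.\end{gathered}\tag{A.3}$$

*Disjoint supports.* If $u,u'\in H^s$ have disjoint supports, then

$$|\mathfrak a(u,u')|\le C\iint\frac{|u(x)|\,|u'(y)|}{|x-y|^{d+2s}}\,dx\,dy.\tag{A.4}$$

For integer $s$, the left side vanishes. Otherwise, insert $\zeta=\kappa^2\ell^2+|\omega|^2$ into the absolutely convergent formula

$$\zeta^s=\frac1{\Gamma(-s)}\int_0^\infty\Big(e^{-t\zeta}-\sum_{j=0}^{\lfloor s\rfloor}\frac{(-t\zeta)^j}{j!}\Big)t^{-1-s}\,dt.$$

The polynomial terms correspond to differential operators, so they contribute zero. The exponential term corresponds to the periodic heat kernel times $e^{-t\kappa^2\ell^2}$. Its integral against $t^{-1-s}$ is at most $C\sum_{q\in\mathbb Z^d}\|x-y+Rq\|_2^{-d-2s}\le C|x-y|^{-d-2s}$. This proves (A.4).

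### A.2 Proposition 1: Power Function and Test Functions

*Proof.* For (i) and (ii), let $u\in\mathcal R_n$ with $\|u\|\le1$, viewed as a periodic function on $\mathbb R^d$. Put $q=\lfloor\nu\rfloor+1$.

(i) For $0<\rho\le1$, split the Fourier series of $u$ at $|\omega|=1/\rho$. By Cauchy–Schwarz, the high-frequency part is bounded by $C\rho^\nu$. The derivatives of order $q$ of the low-frequency part are bounded by $C\rho^{\nu-q}$. Taylor's formula then gives a polynomial $p$ of degree less than $q$ with $|u-p|\le C\rho^\nu$ on $B'=B(y,(\sqrt d+2)\rho)$.

Take $\rho=K_0(h+\operatorname{dist}(y,D))$, where the constant $K_0\ge1$ is fixed below. If $\rho$ exceeds the side length of $D$, the claim follows from $P_n\le C$. Otherwise, choose a cube $D'\subseteq D$ of side $\rho$ containing a nearest point to $y$. Its $h$-neighborhood lies in $B'$. Equivalence of norms on polynomials, after scaling, gives $\sup_{B'}(|p|+\rho|\nabla p|)\le C_0\sup_{D'}|p|$, with $C_0$ independent of $K_0$.

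We have $|p|\le C\rho^\nu$ at the centers in $B'$, and every point of $D'$ is within distance $\rho/K_0$ of such a center. Hence

$$\sup_{D'}|p|\le C\rho^\nu+(C_0/K_0)\sup_{D'}|p|.$$

The choice $K_0=2C_0$ gives $|p(y)|\le C\rho^\nu$, and thus $|u(y)|\le C\rho^\nu$.

(ii) Since $\nu$ is not an integer, $H^s$ embeds in the Hölder space $C^\nu$. This proves the claim when $\nu<1$. If $d=1$, take an interval of length $\rho=2(\ell+|y-\bar x|)$ containing $y$ and the $q$ zeros. By Rolle's theorem, each of $u,\dots,u^{(q-1)}$ vanishes somewhere in this interval. Hölder continuity gives $|u^{(q-1)}|\le C\rho^{\nu-q+1}$ there, and $q-1$ integrations give $|u(y)|\le C\rho^\nu$.

(iii) The rescaled test function is $\varphi_0$, so $\|\varphi\|\le\|\varphi_0\|_{H^s}\le C$. Let $\widetilde L$ be the operator with symbol $m$. By (A.2), $\widetilde L\varphi_0$ is bounded. By (A.4), $|\widetilde L\varphi_0(y)|\le C|y|^{-d-2s}$ for $|y|\ge2$. Therefore

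$$|\langle u,\varphi\rangle|=\Big|\int\widetilde u\,\widetilde L\varphi_0\Big|\le CE\int(1+|y|)^{\nu-d-2s}\,dy\le CE.\qquad∎$$

*Existence of maximizers on $\mathbb T$.* It suffices to show that $S_n$ tends to zero at the zeros of $P_{n-1}$. If $\theta<1$, this follows from $S_n\le\|f\|P_{n-1}^{1-\theta}$. Suppose $\theta=1$ and $\nu<1$, and let $\rho$ be as in the proof of Theorem 3. The test functions in (iii) give $P_{n-1}\ge c\rho^\nu$. Density of smooth functions in $H^s\subset C^\nu$ gives $r_{n-1}=o(\rho^\nu)$ as $\rho\to0$.

## Appendix B Proofs for Section 3

*Proof of Lemma 2.* We work on the rescaled torus of Appendix A.1 and omit the tildes. Constants may depend on $\Lambda$.

*Step 1. Cutoffs.* For $j\ge0$, let $\rho_j=3-2^{1-j}$. Choose a smooth $0\le\chi_j\le1$ that equals one on $B(0,\rho_j)$, is supported in $B(0,\rho_j+2^{-j-1})$ and satisfies $\|\chi_j\|_{C^M}\le C^{j+1}$. Define

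$$W(u)^2=\int\frac{u(y)^2}{(1+|y|)^{d+2s}}\,dy,\qquad T_j(u)=\|\chi_ju\|_{H^{s-1/2}}+W(u),$$

and let $\mathfrak b_j(u,u')=\mathfrak a(\chi_ju,u')-\mathfrak a(u,\chi_ju')$. Since $\chi_j\chi_{j+1}=\chi_j$,

$$\mathfrak b_j(u,u')=\mathfrak b_j(\chi_{j+1}u,\chi_{j+1}u')+\mathfrak a\big(\chi_ju,(1-\chi_{j+1})u'\big)-\mathfrak a\big((1-\chi_{j+1})u,\chi_ju'\big).$$

We bound the first term by (A.3). For $x\in\operatorname{supp}\chi_j$ and $y\in\operatorname{supp}(1-\chi_{j+1})$, we have $|x-y|\ge c2^{-j}(1+|y|)$. By (A.4) and Cauchy–Schwarz, the other two terms are at most $C^{j+1}W(u)W(u')$. Hence

$$|\mathfrak b_j(u,u')|\le C^{j+1}T_{j+1}(u)T_{j+1}(u').\tag{B.1}$$

Put $\varpi=1-1/(2s)\in(0,1)$. Interpolation between $H^s$ and $L^2$ gives

$$\|\chi_ju\|_{H^{s-1/2}}\le C\|\chi_ju\|_{H^s}^{\varpi}\,W(u)^{1-\varpi}.\tag{B.2}$$

*Step 2. Local energy.* Suppose that $u\in H^s$ and $G>0$ satisfy $|\mathfrak a(u,\chi_j^2u)|\le G\|\chi_j^2u\|_{H^s}$ for every $j$. We claim that

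$$\|\chi_0u\|_{H^s}+\|\chi_1u\|_{H^s}\le C\big(G+W(u)\big).\tag{B.3}$$

Start from the identity $\mathfrak a(\chi_ju,\chi_ju)=\mathfrak a(u,\chi_j^2u)+\mathfrak b_j(u,\chi_ju)$. We have $T_{j+1}(\chi_ju)\le C\|\chi_ju\|_{H^s}$ and $\|\chi_ju\|_{L^2}\le CW(u)$. Thus (A.1), (A.3) and (B.1) yield

$$\|\chi_ju\|_{H^s}\le C^{j+1}\big(G+W(u)+\|\chi_{j+1}u\|_{H^{s-1/2}}\big).$$

Let $e_j=1+\|\chi_ju\|_{H^s}/(G+W(u))$. By (B.2), $e_j\le C^{j+1}e_{j+1}^{\varpi}$. For the fixed function $u$, (A.3) gives $\log e_j=O(j)$, so $\varpi^j\log e_j\to0$. Iterating the inequality gives $\log e_j\le\sum_{i\ge0}\varpi^i(i+j+1)\log C$. The cases $j=0,1$ prove (B.3).

*Step 3. The residual.* Let $I$ be the set of steps satisfying (8), and assume that it is nonempty. By (A.1), condition (7) implies $|\mathfrak a(f,u)|\le C\Theta\|u\|_{H^s}$ for $u\in\mathcal H$ supported in $B(0,4)$.

For $n\in I$, we have $\chi_j^2r_{n-1}\in\mathcal R_{n-1}$, so $\mathfrak a(r_{n-1},\chi_j^2r_{n-1})=\mathfrak a(f,\chi_j^2r_{n-1})$. Step 2 therefore applies to $r_{n-1}$ with $G=C\Theta\le C|z_n|$. The last condition in (8) gives $W(r_{n-1})\le C|z_n|$, because $(1+|y|)^{2\nu-d-2s}=(1+|y|)^{-2d}$ is integrable. Consequently,

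$$T_1(r_{n-1})\le C|z_n|.\tag{B.4}$$

*Step 4. The Newton basis.* Let $n_0=\min I$, and let $u\in\mathcal R_{n_0-1}$ satisfy $\mathfrak a(u,u)\le1$. The third condition in (8) gives $|u(y)|\le\Lambda(1+|y|)^\nu$, so $W(u)\le C$. By Cauchy–Schwarz for $\mathfrak a$, Step 2 applies with $G=1$. Hence $\|\chi_0u\|_{H^s}+\|\chi_1u\|_{H^s}\le C$.

It follows that the functional $u\mapsto\mathfrak a(f,\chi_0u)$ has norm at most $C\Theta$ on $\mathcal R_{n_0-1}$. The functions $v_n$, $n\in I$, are orthonormal in this space. Bessel's inequality, the last relation in (2) and (B.2) now give, respectively,

$$\sum_{n\in I}\mathfrak a(f,\chi_0v_n)^2\le C\Theta^2,\qquad \sum_{n\in I}W(v_n)^2\le C,\qquad T_1(v_n)\le CW(v_n)^{1-\varpi}.\tag{B.5}$$

*Step 5. Counting.* For $n\in I$, the cutoff $\chi_0$ equals one at the selected center. Both $\chi_0r_{n-1}$ and $\chi_0v_n$ lie in $\mathcal R_{n-1}$. By (2),

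$$z_n=\mathfrak a(\chi_0r_{n-1},v_n)=\mathfrak a(f,\chi_0v_n)+\mathfrak b_0(r_{n-1},v_n).$$

Divide by $|z_n|\ge\Theta$, and apply (B.1), (B.4) and (B.5). This gives

$$1\le\frac{|\mathfrak a(f,\chi_0v_n)|}{\Theta}+CW(v_n)^{1-\varpi}.$$

One of the two terms is at least $1/2$. By the two summability bounds in (B.5), this happens for at most $C$ indices. ∎

## Appendix C Proofs for Section 4

### C.1 Lemma 3: The Decoy Absorbs the Steps

*Proof.* For $j_0\le j\le J$ and $q\in\Gamma_j$, put $\varphi_{j,q}=2^{-js}\psi_{j,q}$. This is a test function as in Proposition 1(iii), with center $2^{-j}q$, scale $\ell_j$ and profile $\varphi_0(y)=K^{-\nu}\psi(Ky)$. Thus $\|\varphi_{j,q}\|\le C$, and orthonormality gives $\langle f_0,\varphi_{j,q}\rangle=1$. There is therefore a constant $c_0>0$ such that $\|g\|\le c_0$ implies $\langle f_0+g,\varphi_{j,q}\rangle\ge1/2$ for all these indices.

Consider step $n\le N$ of the run on $f=f_0+g$. Let $j\ge j_0$ be the smallest level at which some ball $B_{j,q}$ with $q\in\Gamma_j$ contains no previous center. By the choice of $J$, we have $j\le J$. We claim that

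$$P_{n-1}\le Cw_{2^{-j}q,\ell_j}.$$

If $j=j_0$, this follows from $P_{n-1}\le C$. If $j>j_0$, every ball of level $j-1$ contains a center. Every point of $D$ is then within distance $C\ell_j$ of a center, and Proposition 1(i) proves the claim.

We have $\varphi_{j,q}\in\mathcal R_{n-1}$ and $\ell_j^\nu\ge cN^{-\alpha}$. For large $N$, inequalities (6) and (13) give

$$\tfrac12\le C\big(\sigma_nN^{(1-\theta)\alpha}+\varepsilon N^{1/2+\alpha}\big).$$

The last term tends to zero by Assumption 1. Hence $\sigma_n\ge cN^{-(1-\theta)\alpha}$, and the run does not stop. Since $|z_n|\ge c\sigma_n$, we can fix $c_1\le c_0$ so that $|z_n|\ge\Theta_N$ at every step.

Now let $\|g\|\le\Theta_N$. For $u$ supported in $B(\bar x_*,1/5)$, we have $\langle f,u\rangle=\langle g,u\rangle$. Thus (7) holds with $\bar x=\bar x_*$, $\ell=1/20$ and $\Theta=\Theta_N$. At this scale the weight is bounded below by a constant. Moreover, $P_{n-1}\le C$, and (5) gives $\|r_{n-1}\|_\infty\le C\sigma_n+C\varepsilon\sqrt N\le C|z_n|$. Every step with $x_n\in B_*$ therefore satisfies (8) with a fixed $\Lambda$, and Lemma 2 provides $m_0$. ∎

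### C.2 Lemma 4: A Ball That Stays Unvisited

*Proof.* By the choice of $a$, Lemma 3 applies to every target $f_0+\sum_ia_i\eta_i$ with $|a_i|\le2a$. Let $b_n=a(2-n/N)$ for $0\le n\le N$. We construct such targets $f^{(n)}$, with each index marked as used or unused, so that three properties hold.

(a) Unused indices have $a_i=0$.

(b) Every used ball contains one of the first $n$ centers selected for $f^{(n)}$.

(c) In the run on $f^{(n)}$, every unused index $i$ satisfies

$$|r_{j-1}(y)|+b_n\eta_i(y)\le\sigma_jP_{j-1}(y)^\theta\qquad(1\le j\le n,\ y\in U_i\cap\Omega).$$

For $n=0$, take $f^{(0)}=f_0$ with all indices unused.

*Invariance.* Suppose that (c) holds and that $i$ is unused. Since $\eta_i>0$ on $U_i$, no maximizer in the first $n$ steps lies in $U_i$. Let $A\in\mathcal H$ satisfy $|A|\le b\eta_i$ for some $b<b_n$. We show by induction that adding $A$ to the target changes neither the first $n$ centers nor their scores.

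If the first $j-1$ centers agree, then $A\in\mathcal R_{j-1}$, so the new residual is $r_{j-1}+A$. The scores outside $U_i$ are unchanged. By (c), the scores in $U_i\cap\Omega$ remain strictly below $\sigma_j$. The set of maximizers is therefore unchanged, and so is $x_j$.

*Induction step.* Let $n<N$, and consider the run on $f^{(n)}$. For an unused index $i$, we have $\eta_i\in\mathcal R_n$, so $P_n>0$ on $U_i$. Define

$$M_i=\sup_{y\in U_i\cap\Omega}\frac{|r_n(y)|+b_{n+1}\eta_i(y)}{P_n(y)^\theta},$$

where an empty supremum is zero. If $M_i\le\sigma_{n+1}$ for all unused $i$, take $f^{(n+1)}=f^{(n)}$. Properties (a)–(c) then persist.

Otherwise, choose an unused $i$ with the largest $M_i$. Choose the sign for which the supremum of $|r_n\pm b_{n+1}\eta_i|/P_n^\theta$ over $U_i\cap\Omega$ equals $M_i$. Set $f^{(n+1)}=f^{(n)}\pm b_{n+1}\eta_i$, and mark $i$ as used.

Since $b_{n+1}<b_n$, the first $n$ steps are unchanged, and so are the residuals outside $U_i$. At step $n+1$ the maximal score is now $M_i$, which exceeds every score outside $U_i$. Thus $x_{n+1}\in U_i$, which gives (b). The maximality of $M_i$ gives (c) at step $n+1$ for the remaining unused indices.

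*Conclusion.* By (b) and Lemma 3, at most $m_0$ of the $m_0+1$ indices are used for $f=f^{(N)}$. Take an unused index and apply the invariance property with $b=a/2<b_N$. ∎
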